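# Token Order and the Spectral Cost of Causal Masking under Aligned Score Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

In the diagonal score model of Li and Yao, with a fixed number of spikes and a bounded bulk, a causal mask raises the stable rank of self-attention from a constant to order $\log\ell$. We ask how much of such an increase is forced by the mask, and how much can be removed by reordering the tokens while keeping their scores. We answer this for *aligned* heads in $\mathbb R^d$: tied queries and keys of equal norm, or tied squared-distance scores. The results hold for every token configuration and temperature, with constants depending only on $d$.

The answer is a log-determinant of the bidirectional attention matrix, $\Lambda=-\log\det(I-A_{\rm b}+\operatorname{diag}A_{\rm b})$. The least trace of causal attention over all orders is comparable to $\operatorname{tr}A_{\rm b}+\Lambda$. The least stable rank is comparable to $\Lambda$, up to an additive multiple of the bidirectional stable rank. The lower bound on the trace extends, with sharp constant $1/2$, to all symmetric scores whose rows peak on the diagonal.

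We also determine the largest trace and stable rank over all orders. For fixed $d$ and bounded bidirectional stable rank, the causal stable rank lies between constant multiples of $\log\ell$ and $(\log\ell)^{d+1}/(\log\log\ell)^{d/2}$. With squared-distance scores, one set of tokens attains both rates.

## 1 Introduction

Encoders and decoders turn the same query–key scores into different operators. An encoder normalizes each row over the whole context, while a decoder normalizes it over a prefix. The second operation depends on a choice that the first ignores: the order of the tokens.

Li and Yao (2026) compare the two operators after replacing the score matrix $S=U\Sigma V^\top$ by $\Sigma$. With $k$ separated spikes and a bounded bulk, the stable rank tends to $k+1$ without a mask and is $\Theta(\log\ell)$ with one. They place the scores in descending order and point out that this order is part of their model. This suggests a question:

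> For given scores, which token orders compress the causal spectrum most and least? Can the unavoidable cost of the mask be read from bidirectional attention?

**Aligned geometry.** The diagonal model has $U=V=I$. We keep $U=V$, allow an arbitrary common orientation, and normalize the tokens. The scores may be arbitrarily large, and the tokens may form clusters of any shape and size.

**From loops to ranks.** Bidirectional attention is the transition matrix of a random walk on the tokens. Stop the walk when a token attends to itself. An eigenvalue $\lambda$ of the stopped walk that is close to one indicates a group of tokens that the walk rarely leaves. Under a causal mask, the first members of such a group have little to attend to, in every order. We show that this costs about $\log\frac1{1-\lambda}$ causal modes, and that in fixed dimension a suitable order avoids any larger cost. The familiar $\log\ell$ is the contribution of the leading eigenvalue.

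**Main contributions.**

- We prove a sharp lower bound on the causal trace for every order and every symmetric score matrix whose rows peak on the diagonal (Theorem 1).
- For aligned heads of fixed dimension, we construct an order that matches this bound up to a constant. We prove a corresponding law for the stable rank (Theorem 2).
- For the same heads, we find the least compressive order up to constants, and the sharp range of causal stable ranks when the bidirectional one is bounded (Theorem 3).

## 2 Related work

**Attention spectra.** Dong et al. (2021) study rank collapse with depth. Nait Saada et al. (2025) and Hayase et al. (2026) analyze single attention matrices with random scores. Sui et al. (2026) bound an approximation rank through score geometry; their theorem does not cover a full causal mask.

**Causal masks.** The closest work is Li and Yao (2026), whose theorems concern diagonal scores in one order. Chowdhury (2026) analyzes the Cesàro matrix that arises at zero scores. Yang (2026) compares output errors under the two masks for independent Gaussian tokens. Our tokens are deterministic, and the order is the variable being optimized. To our knowledge, its extremal effect on the spectrum has not been determined before. Ordering is also known to matter in Gaussian process approximation (Guinness, 2018), with a different objective.

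**Loops and spanning trees.** The quantity $\Lambda$ is the total mass of a Markov loop measure (Le Jan, 2011). Theorem 1 is also a lower bound on a weighted count of rooted spanning forests. It resembles the degree bounds of Alon (1990) and Kostochka (1995), but uses a prescribed vertex order. Our greedy construction is a weighted variant of maximum adjacency ordering (Nagamochi and Ibaraki, 1992). Its analysis borrows the normalization of edges by their strengths from Benczúr and Karger (2015), and the tree description of metastability from Freidlin and Wentzell (2012). Covering arguments for normalized kernels go back to Devroye and Wagner (1980).

## 3 Main result

### 3.1 Setup

Let $S\in\mathbb R^{\ell\times\ell}$ and $w_{ij}=e^{S_{ij}}$. An *order* $\pi$ is a total order $\preceq$ on the tokens. It changes the mask and leaves the scores fixed. Put

$$Z_i=\sum_j w_{ij},\qquad T_i=\sum_{j\preceq i}w_{ij},\qquad (A_{\rm b})_{ij}=\frac{w_{ij}}{Z_i},\qquad (A_\pi)_{ij}=\frac{w_{ij}\mathbf 1_{\{j\preceq i\}}}{T_i}.$$

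After relabeling, $A_\pi$ is the usual lower triangular attention matrix of the reordered sequence.

**Assumption 1 (Aligned scores).** There are $x_1,\dots,x_\ell\in\mathbb R^d$, with $d\ge1$, such that $S_{ij}=-\frac12|x_i-x_j|^2$.

This is the tied $L_2$ attention of Kim et al. (2021). It also covers dot-product attention with $Q=K$ and rows of equal norm, with $d=d_{qk}$, because adding a constant to $S$ does not change attention. The temperature is absorbed into the $x_i$. The symbols $c,C,\lesssim,\asymp$ involve positive constants depending only on $d$.

Under Assumption 1, both attention matrices have eigenvalues in $[0,1]$. For $A_{\rm b}$ this holds because the Gaussian kernel is positive semidefinite. We measure retained modes by the *spectral mass* $\operatorname{tr}A$ and by $\operatorname{srank}(A)=\|A\|_{\rm F}^2/\|A\|_{\rm op}^2$.

Let $\hat A$ be $A_{\rm b}$ with its diagonal set to zero. The *loop mass* is

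$$\Lambda=-\log\det(I-\hat A)=\sum_{p\ge2}\frac{\operatorname{tr}\hat A^p}{p}\ \ge0 .$$

It does not depend on the order.

### 3.2 The unavoidable cost

**Theorem 1 (Spectral Mass Forced by the Mask).** *Let $S$ be symmetric, with $S_{ij}\le S_{ii}$ for all $i,j$. For every order $\pi$,*

$$\operatorname{tr}A_{\rm b}+\Lambda\ \le\ \operatorname{tr}A_\pi+\|A_\pi\|_{\rm F}^2\ \le\ 2\operatorname{tr}A_\pi .$$

*Within this class, the factor $2$ between the outer terms cannot be reduced.*

The class contains the canonical diagonal model and aligned heads of every dimension.

### 3.3 Extremal orders

**Theorem 2 (The Most Compressive Order).** *Under Assumption 1, the following hold.*

1. **Spectral mass.**
$$\min_\pi\operatorname{tr}A_\pi\ \asymp\ \operatorname{tr}A_{\rm b}+\Lambda .$$
2. **Stable rank.**
$$\operatorname{srank}(A_{\rm b})+\min_\pi\operatorname{srank}(A_\pi)\ \asymp\ \operatorname{srank}(A_{\rm b})+\Lambda .$$

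*One explicit greedy order attains both upper bounds.*

Thus some order keeps the causal stable rank within a constant multiple of the bidirectional one exactly when $\Lambda=O(\operatorname{srank}(A_{\rm b}))$. Once $\Lambda$ exceeds a sufficiently large multiple of $\operatorname{srank}(A_{\rm b})$, the least causal stable rank is comparable to $\Lambda$ itself.

For the opposite extreme, divide $\mathbb R^d$ into half-open unit cubes centered on $\mathbb Z^d$, called *cells*. Let $n_a$ count the tokens in cell $a$, and set $H=\sum_a\log(1+n_a)$.

**Theorem 3 (The Least Compressive Order).** *Under Assumption 1, the following hold.*

1. **Maximal ranks.**
$$\max_\pi\operatorname{srank}(A_\pi)\ \asymp\ \max_\pi\operatorname{tr}A_\pi\ \asymp\ H.$$
2. **Bounded bidirectional rank.** *If $\operatorname{srank}(A_{\rm b})\le k$ and $\ell\ge16$, every order satisfies*
$$c\log\ell\ \le\ \operatorname{srank}(A_\pi)\ \le\ C_{d,k}\,\frac{(\log\ell)^{d+1}}{(\log\log\ell)^{d/2}} .$$
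3. **Sharpness.** *For each $d$ and all large $\ell$, there is a configuration with $\operatorname{srank}(A_{\rm b})\le C$ for which two orders attain the two rates in part 2.*

### 3.4 Encoder and decoder spectra

The order can change the ranks by an unbounded factor, but it cannot decide whether the spectrum degenerates. Write $\mu_A^{\rm eig}$ and $\mu_A^{\rm sv}$ for the empirical eigenvalue and singular-value distributions.

**Corollary 1 (Joint Degeneration).** *Fix $d$. Take any sequence of aligned heads with $\ell\to\infty$, and any orders. If one of $\mu^{\rm eig}_{A_{\rm b}},\mu^{\rm sv}_{A_{\rm b}},\mu^{\rm eig}_{A_\pi},\mu^{\rm sv}_{A_\pi}$ converges weakly to $\delta_0$, then all four do.*

## 4 Examples

**Spikes and a bulk.** Place $k$ isolated tokens and one group of $n=\ell-k$ identical tokens on a line, and let the separations tend to infinity. Then

$$\operatorname{srank}(A_{\rm b})\to k+1,\qquad \Lambda\to\log n-(n-1)\log(1+1/n).$$

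For fixed $k$ and large $\ell$, Theorems 2 and 3 give causal stable rank $\Theta(\log\ell)$ in every order. These are the rates of the canonical model.

**A chain of clusters.** Place $r$ groups of $n\ge2$ identical tokens on a line, at spacing $s\ge1$. Appendix E shows that

$$\operatorname{tr}A_{\rm b}\asymp r,\qquad \min_\pi\operatorname{tr}A_\pi\asymp\log n+r\min\{s^2,\log n\},\qquad \max_\pi\operatorname{tr}A_\pi\asymp r\log n .$$

The bidirectional spectral mass is insensitive to the spacing. The best causal order pays the logarithm once when the clusters overlap, and once per cluster when they are isolated.

## 5 Conclusion

For aligned heads of fixed dimension, the loop mass of bidirectional attention measures the part of the causal spectrum that no token order can remove. Cell occupancies measure how large that spectrum can become.

We have not optimized the dependence on $d$ or run experiments. The results on extremal orders do not cover untied queries and keys, or scores that change with token position. The stable-rank law in Theorem 2 also retains an additive bidirectional term.

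## Appendix A. Scope of the assumptions

**The diagonal condition is needed.** For $\ell=2$, take zero diagonal scores and $S_{12}=S_{21}\to\infty$. Then $\Lambda\to\infty$, while $\operatorname{tr}A_\pi\le2$.

**The upper bound must depend on dimension.** A regular simplex in $\mathbb R^{\ell-1}$ realizes $w_{ij}=\ell^{-1/2}$ for $i\ne j$. All row sums equal a number $Z\le\ell$. One eigenvalue of $I-\hat A$ is $1/Z$, and the others exceed one. Hence $\operatorname{tr}A_{\rm b}+\Lambda\le\sqrt\ell+\log\ell$. Yet every order has

$$\operatorname{tr}A_\pi=\sum_{i=1}^\ell\frac{\sqrt\ell}{\sqrt\ell+i-1}\ge\tfrac12\sqrt\ell\log\ell .$$

## Appendix B. Proof of Theorem 1

Label the tokens in the order $\pi$, and put $Z_j^{(i)}=\sum_{p\le i}w_{jp}$. Let $L_i$ be the $i\times i$ matrix with diagonal entries $Z_j^{(i)}$ and off-diagonal entries $-w_{jp}$. It is symmetric and strictly diagonally dominant, hence positive definite. With $L=L_\ell$ and $Z=\operatorname{diag}(Z_j)$, we have $I-\hat A=Z^{-1}L$.

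Set $\Lambda_i=\sum_{j\le i}\log Z_j^{(i)}-\log\det L_i$. Then $\Lambda_1=0$ and $\Lambda_\ell=\Lambda$.

**Adding one token.** Fix $i\ge2$. On the indices $j<i$, define

$$\Delta=\operatorname{diag}(w_{ij}),\quad B=\Delta^{-1/2}L_{i-1}\Delta^{-1/2},\quad u_j=\sqrt{w_{ij}/T_i},\quad \Pi=I-uu^\top .$$

Then $0\le\Pi\le I$. Also $u_j^2\le1/2$, since $w_{ij}\le w_{ii}$. Taking the Schur complement of the last entry of $L_i$ gives

$$\Lambda_i-\Lambda_{i-1}=\sum_{j<i}\log(1+1/B_{jj})-\int_0^1\operatorname{tr}\big[\Pi(B+t\Pi)^{-1}\big]\,dt .$$

Let $Y=B+t\Pi$ and $D=\operatorname{diag}(1/Y_{jj})$. Expand $\|Y^{-1/2}\Pi^{1/2}-Y^{1/2}D\|_{\rm F}^2\ge0$, and use $\operatorname{tr}(DYD)=\operatorname{tr}D$ and $\Pi^{1/2}\ge\Pi$. This yields

$$\operatorname{tr}(\Pi Y^{-1})\ge\sum_{j<i}\frac{2(\Pi^{1/2})_{jj}-1}{Y_{jj}}\ge\sum_{j<i}\frac{1-2u_j^2}{B_{jj}+t}.$$

Since $B_{jj}=Z_j^{(i-1)}/w_{ij}$, integration gives

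$$\Lambda_i-\Lambda_{i-1}\le2\sum_{j<i}\frac{w_{ij}}{T_i}\log\frac{Z_j^{(i)}}{Z_j^{(i-1)}} .$$

**Summation.** Apply $\log(b/a)\le(b-a)/\sqrt{ab}$ for $b\ge a>0$, followed by $2xy\le x^2+y^2$. We obtain

$$\Lambda\le\|A_\pi\|_{\rm F}^2+\sum_j e_j,\qquad e_j=\sum_{i>j}\frac{w_{ij}^2}{Z_j^{(i-1)}Z_j^{(i)}} .\tag{1}$$

Because $w_{ij}\le w_{jj}$, telescoping gives

$$e_j\le w_{jj}\,(1/T_j-1/Z_j).\tag{2}$$

Thus $\sum_je_j\le\operatorname{tr}A_\pi-\operatorname{tr}A_{\rm b}$, which proves the first inequality. Each row sums to one and is maximal on the diagonal, so its squared norm is at most its diagonal entry. This proves the second.

For sharpness, and for later use, write $\operatorname{vol}(P)=\sum_{i\in P}Z_i$.

**Lemma 1 (Compression).** *Let $P_1,\dots,P_r$ be disjoint nonempty sets of tokens, and let $E$ have their indicators as columns. Then*

$$\Lambda\ge\sum_t\log\operatorname{vol}(P_t)-\log\det(E^\top LE)-r .$$

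*Proof.* The eigenvalues $0<\nu_1\le\dots\le\nu_\ell$ of $Z^{-1/2}LZ^{-1/2}$ sum to $\ell$. Therefore $\Lambda=\sum_j(\nu_j-1-\log\nu_j)$. Each term is nonnegative, so $\Lambda\ge-r-\sum_{j\le r}\log\nu_j$. The columns of $Z^{1/2}E(E^\top ZE)^{-1/2}$ are orthonormal. Cauchy interlacing gives $\prod_{j\le r}\nu_j\le\det(E^\top LE)/\det(E^\top ZE)$. ∎

**Sharpness.** By continuity we may use weights in $\{0,1\}$, with $w_{ii}=1$. Take a base clique of size $N$ and $N$ further cliques of size $N^2$. In each further clique, join $N$ vertices to the whole base.

Order the base first, then the other cliques, each starting with its joined vertices. This gives $\operatorname{tr}A_\pi\le(N+1)(1+\log N)$. Each further clique has volume at least $N^4$, and their indicators give $E^\top LE=2N^2I$. Lemma 1 yields $\Lambda\ge N(2\log N-\log2-1)$. Let $N\to\infty$. ∎

## Appendix C. Geometry of aligned heads

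From now on Assumption 1 holds, so $w_{ii}=1$. Identify each cell with its center, and let $a_i$ be the cell of token $i$. For $i$ in cell $a$ and $j$ in cell $b$,

$$c\,e^{-|a-b|^2}\le w_{ij}\le C\,e^{-|a-b|^2/4}.\tag{3}$$

In particular,

$$Z_i\ge c\,n_{a_i},\qquad T_i\ge ck\quad\text{if $i$ is the $k$th token of its cell in the order}.\tag{4}$$

**Lemma 2 (Operator norm).** *For $A=A_{\rm b}$ or $A=A_\pi$, we have $1\le\|A\|_{\rm op}\le C$. Hence $\operatorname{srank}(A)\asymp\|A\|_{\rm F}^2\le\operatorname{tr}A$.*

*Proof.* The lower bound follows from $A\mathbf1=\mathbf1$. Consider the block with rows in cell $a$ and columns in cell $b$. By (3) and (4), its $k$th row has entries at most $\kappa/k$, where $\kappa=Ce^{-|a-b|^2/4}$. That row has sum at most one.

For a vector $v\ge0$ on $b$, let $v^*$ be its decreasing rearrangement, viewed as a step function on $(0,\infty)$. Put $\bar v(s)=s^{-1}\int_0^sv^*$. The $k$th output is at most $\bar v(k/\kappa)$. Monotonicity and Hardy's inequality give

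$$\sum_{k\ge1}\bar v(k/\kappa)^2\le\kappa\int_0^\infty\bar v^2\le4\kappa\|v\|^2 .$$

The block therefore has norm at most $2\sqrt\kappa$. Group the blocks by $a-b$, and sum these bounds over $\mathbb Z^d$. ∎

Write $F_{\rm b}=\|A_{\rm b}\|_{\rm F}^2$ and $F_\pi=\|A_\pi\|_{\rm F}^2$.

By (3), we can fix $\delta_0>0$ so that, for every $i$, the cells with $n_b<\delta_0Z_i$ contribute at most $Z_i/4$ to $Z_i$. Draw an arrow $i\to j$ if

$$Z_j\ge2e^{|a_i-a_j|^2/8}Z_i\qquad\text{and}\qquad n_{a_j}\ge\delta_0Z_i .\tag{5}$$

For a small constant $\delta>0$, call an occupied cell $b$ a *core* if at least $\delta n_b$ of its tokens satisfy $Z_j\le n_b/\delta$.

**Lemma 3 (Dichotomy).** *There are $\delta,R>0$, depending only on $d$, such that every token $i$ satisfies at least one of the following:*

- *(a) some core $b$ has $|a_i-b|\le R$ and $n_b\ge\delta Z_i$;*
- *(b) $\sum_{j:\,i\to j}w_{ij}\ge Z_i/4$.*

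*The number $r$ of cores satisfies $r\lesssim F_{\rm b}$.*

*Proof.* If (b) fails, the tokens violating the first inequality in (5) contribute at least $Z_i/2$ to $Z_i$. By (4), a cell $b$ containing such a token has $n_b\le Ce^{|a_i-b|^2/8}Z_i$. By (3), cells beyond a large constant distance $R$ then contribute at most $Z_i/4$.

Some cell $b$ within distance $R$ therefore contains at least $cZ_i$ of these tokens. They satisfy $Z_j\le CZ_i$, and $n_b\asymp Z_i$. For small $\delta$, this proves (a).

Finally, each core $b$ has at least $\delta n_b$ rows with $n_b$ entries of size at least $c/n_b$. It contributes at least $c$ to $F_{\rm b}$. ∎

Call a token satisfying (a) *anchored*. Choose one qualifying core as its anchor, using its own cell whenever that qualifies. Delete all arrows leaving anchored tokens.

Let $\mathcal C(i)$ be the set of anchors of the anchored tokens reachable from $i$, allowing paths of length zero. Since $Z$ at least doubles along an arrow, this set is nonempty. Moreover, $i\to j$ implies $\mathcal C(j)\subseteq\mathcal C(i)$.

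Using $\log2+x^2/8\ge x/2$ along a path gives

$$c\,n_{a_i}\le Z_i\le C\,n_b\,e^{-|a_i-b|/2}\qquad\text{for every }b\in\mathcal C(i).\tag{6}$$

## Appendix D. Proof of Theorem 2

We order the cores greedily and assign a cost to each. We then compare the total cost with both the loop mass and the causal ranks.

### D.1 Ordering the cores

Suppose $b_1,\dots,b_{t-1}$ have been chosen. Put

$$W_{t-1}=\{i:\mathcal C(i)\subseteq\{b_1,\dots,b_{t-1}\}\},\qquad y_i=1+\sum_{j\in W_{t-1}}w_{ij}\quad(i\notin W_{t-1}).$$

Thus $y_i\le Z_i$. Define

$$g_t=\max_a\sum_{i\in a\setminus W_{t-1}}y_iZ_i .$$

Choose a maximizing cell $a$, and a token $i_0\in a\setminus W_{t-1}$ with largest $Z_{i_0}$. Let $b_t$ be any previously unchosen member of $\mathcal C(i_0)$. Every core anchors some of its own tokens, so the procedure continues until all $r$ cores have been chosen.

Write $m_t=n_{b_t}$ and $P_t=W_t\setminus W_{t-1}$. The sets $P_t$ partition the tokens. Each contains at least $\delta m_t$ tokens of the cell $b_t$, and every $i\in P_t$ has $b_t\in\mathcal C(i)$. By (4) and (6),

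$$\operatorname{vol}(P_t)\asymp m_t^2,\qquad\sum_b\sqrt{|b\cap P_t|}\lesssim\sqrt{m_t},\qquad1\le g_t\le n_aZ_{i_0}^2\lesssim n_am_t^2\lesssim m_t^3 .\tag{7}$$

The total cost is

$$G=\sum_{t=1}^r\log^+(m_t^3/g_t).$$

### D.2 An order with controlled cost

**Lemma 4.** *There are an order $\pi^*$ and a set $J$ of tokens such that*

$$\sum_{i\in J}\frac1{T_i}\lesssim r+G,\qquad T_i\ge cZ_i\quad(i\notin J).$$

*Proof.* We place the tokens in $r$ stages, skipping those already placed. After stage $t$, all of $W_t$ will have been placed.

At stage $t$, take the cell $a$ and token $i_0$ from D.1. Choose a path $i_0\to\dots\to i_p$ whose last token is anchored at $b_t$. Set $a^{(s)}=a_{i_s}$ for $s\le p$, and $a^{(p+1)}=b_t$. Fill the cells $a^{(0)},\dots,a^{(p+1)}$ in turn, putting the newly placed tokens in $J$. Then place the rest of $P_t$ in decreasing order of $Z_i$.

*Tokens outside $J$.* If such a token is anchored, its anchor $b_t$ has been filled, so $T_i\gtrsim m_t\gtrsim Z_i$. Otherwise, all its arrows end at tokens of $W_t$ with larger $Z$. These have been placed, so $T_i\ge Z_i/4$.

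*The first cell.* If the $k$th of at most $n$ tokens has $T_i\gtrsim\max\{k,h\}$, where $h>0$, then

$$\sum_i1/T_i\lesssim1+\log^+(n/h).\tag{8}$$

On $a\setminus W_{t-1}$ we have $y_i\le Z_{i_0}$ and $\sum y_i\ge g_t/Z_{i_0}$. Also $n_a\lesssim Z_{i_0}$. For a sufficiently small constant $c$, put $h=cg_t/Z_{i_0}^2$. The tokens with $y_i<h$ contribute at most half of $\sum y_i$. Consequently, at least $h$ tokens have $y_i\ge h$.

Place these first. Every newly placed token in $a$ then has $T_i\gtrsim h$, either through $y_i$ or through these tokens of its own cell. Since $n_a/h\lesssim m_t^3/g_t$, equations (4) and (8) bound the cost of this cell by $C(1+\log^+(m_t^3/g_t))$.

*The remaining cells.* Write $N_s=n_{a^{(s)}}$ and $\rho_s=|a^{(s+1)}-a^{(s)}|$. After $a^{(s)}$ is filled, every new token of $a^{(s+1)}$ has $T_i\gtrsim N_se^{-\rho_s^2}$. By (8), filling that cell costs at most

$$C\big(1+\rho_s^2+\log^+(N_{s+1}/N_s)\big).$$

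By (4), (5) and the definition of an anchor, $N_{s+1}\ge cN_s$. Thus we may replace $\log^+$ by $C+\log$, and the logarithms telescope. Also $\rho_p\le R$, and (5) gives

$$\sum_{s<p}(1+\rho_s^2)\le8\log(Z_{i_p}/Z_{i_0})\le C+8\log^+(m_t/n_a).$$

These cells therefore cost at most $C(1+\log^+(m_t/n_a))$ in total. By (7), $m_t/n_a\lesssim m_t^3/g_t$. Sum over $t$. ∎

### D.3 Separation between blocks

Let the index $0$ stand for an extra ground vertex, joined to every token with weight one. For $\theta>0$, cut the sequence $0,1,\dots,r$ just before every $t$ with $g_t\le\theta$. A *$\theta$-block* is the union of the sets $P_t$ in one uncut run, together with the ground if the run contains $0$.

**Lemma 5.** *If $U$ lies in one cell and one $\theta$-block, the total weight from $U$ to the other blocks is at most $C\sqrt{|U|\theta}$.*

*Proof.* Suppose the block starts at $t\ge1$. Its weight from $U$ to earlier blocks, including the ground, is $\sum_{i\in U}y_i$, with $y_i$ taken at stage $t$. Since $\sum_{i\in U}y_i^2\le g_t\le\theta$, this is at most $\sqrt{|U|\theta}$.

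Suppose the next block starts at $t'$, and let $a$ be the cell containing $U$. For $i\notin W_{t'-1}$, put $f_i=\sum_{j\in U}w_{ij}$. Then $f_i\le y_i$ at stage $t'$. For any cell $b$, with sums over $b\setminus W_{t'-1}$,

$$\sum f_iZ_i\le\theta,\qquad\sum f_i/Z_i\le C|U|e^{-|a-b|^2/4}.$$

The second bound uses (3) and (4). Cauchy–Schwarz gives $\sum f_i\le C\sqrt{|U|\theta}\,e^{-|a-b|^2/8}$. Sum over $b$. ∎

### D.4 The loop mass bounds the cost

**Lemma 6.** $G\lesssim r+\Lambda$.

*Proof.* Form a weighted graph on $\{0,\dots,r\}$ with

$$\omega_{0t}=|P_t|,\qquad\omega_{st}=\sum_{i\in P_s,\,j\in P_t}w_{ij}\quad(s\ne t,\ s,t\ge1).$$

The matrix $E^\top LE$ from Lemma 1 is its Laplacian with row and column $0$ deleted. By the matrix-tree theorem,

$$\det(E^\top LE)=\sum_{\mathcal T}\prod_{\{s,t\}\in\mathcal T}\omega_{st},$$

where $\mathcal T$ ranges over spanning trees.

Set $m_0=\infty$. For $s<t$, define the following quantities and extend them symmetrically:

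$$\gamma_{st}=\min_{s<u\le t}g_u,\qquad\xi_{st}=\gamma_{st}^{1/3}\min\{m_s,m_t\}.$$

We have $\gamma_{st}\le\theta$ exactly when $s$ and $t$ belong to different $\theta$-blocks. Lemma 5 and (7) give, for $t\ge1$,

$$\sum_{s\ne t:\ \gamma_{st}\le\theta}\omega_{st}\lesssim\min\{\sqrt{m_t\theta},\,m_t^2\}.$$

Integrating against $\frac13\theta^{-4/3}d\theta$, and splitting the integral at $m_t^3$, yields $\sum_{s\ne t}\omega_{st}\gamma_{st}^{-1/3}\lesssim m_t$. Since $1/\min\{m_s,m_t\}\le1/m_s+1/m_t$,

$$\sum_{s<t}\omega_{st}/\xi_{st}\le Cr .\tag{9}$$

Next, every spanning tree satisfies

$$\prod_{\{s,t\}\in\mathcal T}\xi_{st}\le\prod_{t=1}^rg_t^{1/3}m_t .\tag{10}$$

For the factors $m_t$, root the tree at $0$ and assign each edge to its endpoint farther from the root. For the factors $g_t$, consider the matrix with entries $\mathbf1_{\{s<u\le t\}}$, indexed by tree edges $s<t$ and by $u=1,\dots,r$. It is nonsingular: a vector in its kernel has partial sums that agree across every tree edge, so they all vanish. A nonzero term in its determinant matches the edges bijectively with indices $u$ satisfying $\gamma_{st}\le g_u$. This proves (10).

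Combining (9) and (10),

$$\det(E^\top LE)\le\frac{(Cr)^r}{r!}\prod_tg_t^{1/3}m_t\le(eC)^r\prod_tg_t^{1/3}m_t .$$

Lemma 1 and (7) now give $\Lambda\ge\frac13\sum_t\log(m_t^3/g_t)-Cr\ge G/3-Cr$. ∎

### D.5 Every order pays the cost

**Lemma 7.** *For every order $\pi$, $G\lesssim r+F_\pi$.*

*Proof.* Let $N\ge2$ be a power of two, and suppose $g_t^{1/3}\le N\le\delta m_t$. Let $\mathcal B$ be the $N^3$-block starting at $t$. It contains at least $N$ tokens of $b_t$.

Read the tokens of $\mathcal B$ in the order $\pi$. Stop when some cell first contains $N$ of them, and call these $N$ tokens $U$. Up to this time, every cell contains at most $N$ tokens of $\mathcal B$. Hence $\mathcal B$ contributes at most $CN$ to $T_i$ for each $i\in U$.

By Lemma 5, the total weight from $U$ to the other blocks is at most $CN^2$. Thus at least three quarters of $U$ have $T_i\le C'N$. At least $N/4$ of these tokens lie in the later half of $U$. Each has $T_i\asymp N$, and its row has at least $N/2$ entries of size at least $c/N$.

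The rows in $\mathcal B$ with $T_i\asymp N$ therefore contribute at least $c$ to $F_\pi$. For fixed $N$, different $t$ give disjoint blocks. Each row is counted for only a bounded number of values of $N$. Finally, each $t$ admits at least $\frac13\log_2(m_t^3/g_t)-C$ values of $N$. Summation proves the lemma. ∎

### D.6 Completion

In the order $\pi^*$, a row outside $J$ is bounded entrywise by a constant multiple of the corresponding row of $A_{\rm b}$. A row in $J$ has squared norm at most $1/T_i$. Lemma 4 and $r\lesssim F_{\rm b}\le\operatorname{tr}A_{\rm b}$ give

$$\operatorname{tr}A_{\pi^*}\lesssim\operatorname{tr}A_{\rm b}+G,\qquad F_{\pi^*}\lesssim F_{\rm b}+G .$$

Lemmas 6 and 2 now prove both upper bounds. Theorem 1 supplies the lower bound in part 1.

For part 2, apply (1) to $\pi^*$. If $j\in J$, then $e_j\le1/T_j$ by (2). If $j\notin J$, both denominators in $e_j$ are at least $T_j\ge cZ_j$, so $e_j\lesssim\sum_i(A_{\rm b})_{ji}^2$. Therefore $\Lambda\lesssim F_{\rm b}+G$.

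Lemma 7 then gives $\Lambda\lesssim F_{\rm b}+F_\pi$ for every order $\pi$. Lemma 2 completes the proof. ∎

## Appendix E. Remaining proofs

### E.1 Proof of Theorem 3

**Part 1.** Equation (4) gives $\operatorname{srank}(A_\pi)\le\operatorname{tr}A_\pi\lesssim H$.

For the reverse bound, list one token from every occupied cell, then a second token from every cell that has one, and so on. By (3), the $k$th token of a cell has $T_i\le Ck$. Its row has $k$ entries of size at least $c/k$. Hence $F_\pi\gtrsim H$, and Lemma 2 applies.

**Part 2.** The row at position $p$ has $p$ nonzero entries summing to one. Thus $F_\pi\ge\sum_{p\le\ell}1/p$, which gives the lower bound.

For $q\ge2$, a *$q$-step* moves from an occupied cell $a$ to a cell $b$ with $n_b\ge qn_ae^{|a-b|^2/8}$. Call $a$ *$q$-maximal* if it admits no such step. By (3), its tokens then have $Z_i\le Cqn_a$, so it contributes at least $cq^{-2}$ to $F_{\rm b}$. There are consequently at most $Ckq^2$ such cells.

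Put $h=\log\ell$ and $q=\max\{2,h^{1/4}\}$. Starting at any occupied cell, take a $q$-step when possible, and otherwise a $2$-step. The path ends at one of at most $Ck$ cells that are $2$-maximal. The total increase of $\log n_a$ along it is at most $h$.

A $q$-step of length $\rho$ increases $\log n_a$ by at least

$$\log q+\rho^2/8\ge\rho\sqrt{(\log q)/2}.$$

These steps have total length at most $Ch/\sqrt{\log h}$.

The other steps start at distinct $q$-maximal cells, and their squared lengths sum to at most $8h$. Their total length is at most $Cq\sqrt{kh}\lesssim\sqrt k\,h^{3/4}$.

There are therefore at most $C_{d,k}(h/\sqrt{\log h})^d$ occupied cells. Each contributes at most $Ch$ to $H$. Apply part 1.

**Part 3.** Let $h=\log(\ell/2)$ and $\beta=\sqrt{4d\log h}$. Put $\lfloor e^{h-\beta|a|}\rfloor$ tokens at each $a\in\mathbb Z^d$. For large $\ell$ this uses at most $\ell$ tokens; put the remainder at the origin. Order the tokens by increasing $|a|$.

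For an occupied cell with $|a|\ge\beta$, choose a lattice point $b$ within $\sqrt d/2$ of $(1-\beta/|a|)a$. For large $\ell$, that cell comes earlier. Every token in $a$ thus has

$$T_i\ge n_be^{-|a-b|^2/2}\ge\tfrac12n_a\,e^{\beta^2/2-\beta\sqrt d-d/8}\ge n_ah^d .$$

There are $O(h^d)$ occupied cells, so these cells contribute $O(1)$ to the causal trace.

For $0<|a|<\beta$, the origin gives $T_i\ge\frac12n_ae^{\beta|a|/2}$. These cells also contribute $O(1)$.

The origin contributes at most $1+\log\ell$ to $\operatorname{tr}A_\pi$, and at most one to $\operatorname{tr}A_{\rm b}$. Since $Z_i\ge T_i$, we obtain

$$\operatorname{srank}(A_{\rm b})\le C,\qquad\operatorname{srank}(A_\pi)\lesssim\log\ell .$$

On the other hand, the cells with $|a|\le h/(2\beta)$ give $H\gtrsim h(h/\beta)^d$. By part 1, another order attains the upper rate. ∎

### E.2 Proof of Corollary 1

The eigenvalues lie in $[0,1]$, and the singular values are bounded by Lemma 2. The four convergence statements are therefore equivalent, respectively, to $\operatorname{tr}A_{\rm b}$, $F_{\rm b}$, $\operatorname{tr}A_\pi$ and $F_\pi$ being $o(\ell)$.

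We have $\operatorname{tr}A\le\sqrt\ell\,\|A\|_{\rm F}$ and $\operatorname{tr}A_{\rm b}\le\operatorname{tr}A_\pi$. Hence any one of the four statements implies $\operatorname{tr}A_{\rm b}=o(\ell)$, and so $r=o(\ell)$ by Lemma 3. By (7),

$$H\le\sum_a\sqrt{n_a}\lesssim\sum_t\sqrt{m_t}\le\sqrt{r\ell}=o(\ell).$$

All four quantities are $O(H)$ by (4) and Lemma 2. ∎

### E.3 The chain of clusters

Here $Z_i\asymp n$, so $\operatorname{tr}A_{\rm b}\asymp r$. Theorem 3 gives the maximum.

Fill the clusters from left to right. The first costs $O(\log n)$. In each later cluster, the $k$th token has $T_i\ge k+ne^{-s^2/2}$. By (8), each such cluster costs $O(\min\{s^2,\log n\})$. This proves the upper bound on the minimum.

Lemma 1, applied to the set of all tokens, gives $\Lambda\ge\log n-1$. Now apply it to the $r$ clusters. Each has volume at least $n^2$, and each diagonal entry of $E^\top LE$ is at most $n+Cn^2e^{-s^2/2}$. Hadamard's determinant inequality gives

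$$\Lambda\ge r\big(\min\{s^2/2,\log n\}-C\big).$$

Together with $\Lambda\ge0$ and $\operatorname{tr}A_{\rm b}\asymp r$, Theorem 1 yields the matching lower bound. ∎
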